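# OPTIMAL BUDGET-DEPENDENT CONVERGENCE EXPONENTS FOR STEADY-STATE OPTIMIZATION UNDER POLYNOMIAL MIXING, WITH AND WITHOUT BRANCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal convergence exponents, in terms of the total number $C$ of simulated transitions, are found for the minimization of a steady-state cost. The model is a Markov chain with unknown dynamics whose parameter acts through input densities with Lipschitz scores. The chain mixes at a known rate $n^{-a}$, $a>1$, the objective satisfies a condition of strong convexity type, and all transitions use independent random numbers. No regeneration times or couplings are available. For bounded costs, stochastic approximation with a new gradient estimator, which saves and restores simulator states, has mean square error $C^{-\eta}$ up to logarithmic factors, where $\eta=\min\{1,(2a-1)/(a+1)\}$. No algorithm has a larger worst-case exponent. The canonical exponent 1 is therefore attainable exactly when $a\ge2$. For sufficiently smooth input densities, every smaller exponent is attained from cost readings alone. Algorithms that can only continue or restart a run have the exact minimax exponent $\min\{2a/(2a+1),(2a-1)/(a+1)\}$, which is always below 1, even if they observe the state. Gradient estimators that are linear in the costs are worse still. The results are proved more generally for costs with finitely many moments.

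**Key words.** stochastic approximation, steady-state simulation, gradient estimation, likelihood ratio, splitting, polynomial ergodicity, minimax rate

**AMS subject classifications.** 62L20, 65C05, 60J22, 62C20, 93E25

## 1. Introduction, Motivation, and Examples.

Let a Markov chain depend on a parameter $\theta$ in a compact convex set $G\subset\mathbb R^r$, and let $w(\theta)$ be its steady-state cost per step. We wish to find the minimizer $\theta^*$ of $\alpha(\theta)=w(\theta)+c(\theta)$, where $c$ is known and $w$ is accessible only by simulation. Writing gradients with a subscript $\theta$, the standard method is the stochastic approximation (SA) recursion
$$\theta_{n+1}=\Pi_G\big(\theta_n-\lambda_n[\psi_n+c_\theta(\theta_n)]\big),\tag{1.1}$$
where $\psi_n$ estimates $w_\theta(\theta_n)$ and $\Pi_G$ is the projection on $G$. A method has *exponent* $\eta$ if its mean square error (MSE) is of order $C^{-\eta}$ after $C$ simulated transitions. The canonical exponent is 1.

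L'Ecuyer and Yin [16], building on L'Ecuyer [15], computed the exponent of (1.1) for the classical steady-state estimators. With independent random numbers, they obtained $1/2$ for forward finite differences and for the likelihood ratio (LR) method. They obtained $2/3$ for central differences and for LR with a control variate. The value 1 required either continuous sample paths under common random numbers or regenerative cycles. They pointed out that the cycles of a general Harris chain may be hard to identify. Their analysis tunes a given estimator. It does not say what the best exponent over all methods is, or whether the canonical exponent can be reached without such structure.

Other work on steady-state LR estimation follows two lines. The first uses additional structure: regeneration in Glynn and L'Ecuyer [9], or coupled chains in Wang and Rhee [20]. The second centers, discounts, or truncates the costs along a trajectory; see Baxter and Bartlett [2], Glynn and Olvera-Cravioto [10], Wang and Plecháč [21], and Johari, Peng, and Xing [13]. Under geometric mixing, truncation loses only logarithmic factors. Under polynomial mixing, which is typical of systems with heavy-tailed inputs, it loses a power of $C$. Hu and Wager [12] found minimax rates for the different problem of off-policy evaluation with a hidden, geometrically mixing state.

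This paper determines the best exponent under polynomial mixing. The answer depends on an operation that a simulator offers and a real system does not: returning to a state that was saved earlier. Call an algorithm *branching* if it may do so, and *sequential* if it may only continue or restart a run. Suppose that the chain mixes at rate $n^{-a}$ and that the costs have $m$ moments, $2<m\le\infty$. Put $\kappa=a/m$, assume $a>1+2\kappa$, and define
$$\zeta=\frac{2a-2\kappa-1}{a+1},\qquad \eta_B=1\wedge\zeta,\qquad \eta_S=\frac{2a}{2a+1}\wedge\zeta,\qquad \eta_{\rm lin}=1-\frac1{2a-2\kappa}.\tag{1.2}$$
Under the assumptions of Section 2, we prove the following worst-case statements.

1. The optimal exponent of branching algorithms is $\eta_B$. It is attained, up to logarithmic factors, by (1.1) with an estimator that never inspects a state. For smooth input densities, it can be approached without even knowing the scores.
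2. The optimal exponent of sequential algorithms is $\eta_S$.
3. The optimal exponent of gradient estimators that are linear in the costs is $\eta_{\rm lin}$, with or without branching.

One always has $\eta_{\rm lin}<\eta_S<1$, whereas $\eta_B=1$ as soon as $a\ge2+2\kappa$. In that range, branching and nonlinear processing of the costs together give the canonical exponent, and neither suffices alone.

EXAMPLE 1.1. In a single-server queue whose service times have a Pareto tail, one long service can congest the system for a long time, and mixing is only polynomial. The methods below apply to the mean waiting time without using the epochs at which the queue empties; see Example 5.1. □

EXAMPLE 1.2. Suppose that a system spends a fraction $L^{-a}$ of its time in episodes of length $2L$. The inputs of the first half of an episode shift the total cost of the second half by $\pm\sqrt L$. This shift is the size of the ordinary noise, so one passage through the episode does not reveal it. A few repetitions from a saved state do reveal it, and the noise from all other periods can then be discarded. The difficulty is to exploit this idea with no knowledge of the dynamics, when weak and strong effects may be superposed on many time scales. □

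Several ingredients have precedents. Simulation trees appear in Broadie and Glasserman [3] and in Kearns, Mansour, and Ng [14], and restored states are used for policy gradients by Schulman et al. [19]. Mhammedi, Foster, and Rakhlin [17] study the value of restoring states in reinforcement learning with function approximation. Soft thresholding comes from Donoho and Johnstone [5], and Cai and Low [4] showed that nonlinear estimators of linear functionals can be necessary over nonconvex classes. Telescoping over scales is the multilevel idea; see Giles [8]. The main new device here is a recursion that alternately averages and clips along a tree. It writes the long-lag part of the gradient as a short sum of expectations of random variables that are rarely nonzero.

Section 2 gives the model and two preliminary results. Section 3 constructs the branching estimator. Section 4 contains the optimality results, Section 5 the examples, and Section 6 the limitations. Proofs are in Appendix 1, and the examples are verified in Appendix 2.

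## 2. Model Assumptions and Preliminary Results.

The state space is a standard Borel space with a given initial state $x_0$. The model is defined for $\theta$ in $D=\{\theta:\operatorname{dist}(\theta,G)<2\}$; the width of this margin is a choice of units. A *step* from a state $X_k$ at parameter $\theta$ has two stages. First an input $\xi_k$ is drawn from a density $f_\theta(\cdot\mid X_k)$. Then the cost and next state $(Z_k,X_{k+1})$ are drawn from an unknown kernel $Q(\cdot\mid X_k,\xi_k)$ that does not involve $\theta$. The *score* of the step is $s_k=\nabla_\theta\log f_\theta(\xi_k\mid X_k)$. Every step uses fresh random numbers and one unit of budget.

Let $P_\theta$ be the transition kernel and $\pi_\theta$ its stationary law, assumed to exist. Put $w(\theta)=E_{\pi_\theta}Z_0$ and
$$d_\theta(x,n)=\sup_A|P_\theta^n(x,A)-\pi_\theta(A)|.$$
A *schedule* is a deterministic sequence of parameters in $D$, used at the successive steps of a run from $x_0$. For a constant $K_0\ge2$, we assume the following.

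**(A1)** The densities are positive, and $\log f_\theta(\xi\mid x)$ is twice continuously differentiable in $\theta\in D$, with Hessian of norm at most $K_0$.

**(A2)** Under every schedule, $E\,d_\theta(X_k,n)\le K_0n^{-a}$ for all $\theta\in D$, $k\ge0$, and $n\ge1$.

**(A3)** Under every schedule, $\|Z_k\|_m\le K_0$ for all $k$. Moreover $a>1+2\kappa$, where $\kappa=a/m$.

**(A4)** The function $c$ is differentiable, and for some $\theta^*\in G$ and all $\theta\in G$,
$$(\theta-\theta^*)'\alpha_\theta(\theta)\ge\|\theta-\theta^*\|^2/K_0,\qquad\|\alpha_\theta(\theta)\|\le K_0\|\theta-\theta^*\|.$$

REMARK 2.1. Assumption (A2) is a bound on average, so rare states may be remembered for a very long time. The inequality in (A3) is the usual sufficient condition for time averages to have variance $O(1/t)$. Bounded costs correspond to $m=\infty$ and $\kappa=0$.

An algorithm chooses the starting state and the parameter of each step, adaptively and possibly at random. A *branching* algorithm may start a step from $x_0$ or from any state generated earlier. A *sequential* algorithm must start it from $x_0$ or from the latest state. The quantities $r,G,c,a,m,K_0$ are known. The letter $K$ denotes finite constants, which may change from line to line and depend only on $r,G,a,m,K_0$ unless stated otherwise. We omit $\theta$ from $\pi_\theta$ and $d_\theta$ when it is fixed.

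For an interval $I$ of steps, let $S_I=\sum_{k\in I}s_k$. With $I=\{0,\dots,L-1\}$, define
$$\gamma_j=E_\pi[s_0Z_j],\qquad \mu(L,g)=\frac1L E_\pi\Big[S_I\sum_{k=L+g}^{2L+g-1}Z_k\Big].$$
Thus $\mu(L,g)$ is the effect of a block of inputs on a block of costs across a gap of $g$ steps.

PROPOSITION 2.1. *Under* (A1)–(A3), *$w$ is differentiable near $G$, and for $\theta\in G$,*
$$w_\theta(\theta)=\gamma_0+\gamma_1+\sum_{L=1,2,4,\dots}\big[\mu(L,L)+\tfrac12\mu(L,2L)\big].\tag{2.1}$$
*Also $\|w_\theta(\theta)\|\le K$, $\ \|\mu(L,g)\|\le KL^{1/2+\kappa-a}$ for $g\ge L$, and $\operatorname{Var}_\pi(Z_0+\dots+Z_{L-1})\le KL$.*

The next result is the familiar device of increasing the effort per iteration geometrically; see, e.g., Friedlander and Schmidt [7].

PROPOSITION 2.2. *Assume* (A4). *Let $0<\eta\le1$ and $k\ge0$. Suppose that for all $\theta\in G$ and $t\ge2$, an estimator $\psi(\theta,t)$ of $w_\theta(\theta)$ has MSE at most $K(\ln t)^kt^{-\eta}$ and expected budget at most $K(\ln t)^kt$. Use it in* (1.1) *with*
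$$\lambda_n=K_0^{-3},\qquad t_n=\lceil2\rho^{-n}\rceil,\qquad\rho=(1-K_0^{-4})^{1/2}.$$
*Then for every $C\ge2$, a deterministic number of iterations gives expected total budget at most $C$ and MSE $O((\ln C)^{2k}C^{-\eta})$.*

## 3. An Asymptotic Bound on the MSE with Branching.

Fix $\theta\in G$. We estimate one coordinate of the gradient at a time, so scores are now scalars. Let $t$ be a large integer, and put
$$u=\lceil\ln t\rceil^2,\qquad L_1=t^{1/(a+1)},\qquad T_y(z)=\operatorname{sign}(z)\max\{|z|-y,0\}.$$
The *main run* $X_0,X_1,\dots$ begins after $t$ warm-up steps from $x_0$.

A *probe* is a procedure $H$ that simulates from a given state $x$, with fresh random numbers, and returns a number $H(x)$. For a fixed block length $L$, define
$$\langle H\rangle_g=L^{-1}E_\pi[S_IH(X_{L+g})].$$
Given a nominal cost $\tau\in[L,t]$, the *direct estimate* of this quantity is
$$\frac1{NL}\sum_{i=0}^{N-1}S_{I+iL}\,H(X_{L+g+iL}),\qquad N=\lceil t/\tau\rceil.\tag{3.1}$$
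The calls of $H$ are side branches and do not disturb the main run.

We estimate $\gamma_0+\gamma_1$ by averaging $t$ terms $s_i(Z_i+Z_{i+1})$, and we omit the terms of (2.1) with $L>L_1$. For $L\le L_1$, let $Y(x)$ be the total cost of $L$ steps from $x$. Let $Y'$ be the total cost of the last $L$ steps of a fresh run of $2L$ steps from $x_0$. The probe $\Delta(x)=Y(x)-Y'$ satisfies $\langle\Delta\rangle_g=\mu(L,g)$, because scores have mean zero. If $L<u^7$, we use its direct estimate with $\tau=L$.

Now let $u^7\le L\le L_1$ and $g\in\{L,2L\}$, and put $n=\lfloor L/u\rfloor$. For a probe $H$, let $H^\uparrow$ be the probe that first advances $n$ steps and then calls $H$. For any constant $b$,
$$\langle H\rangle_g=\langle H^\uparrow-b\rangle_{g-n}.\tag{3.2}$$
The estimate of $\mu(L,g)$ is built in three stages.

*Stage 1: layers.* Let $y$ range over $\sqrt L,2\sqrt L,4\sqrt L,\dots,y_*$, where $y_*$ is the first such value that is at least $2K_0L^{1+\kappa}$. Put $\underline y=y/2$, except that $\underline y=0$ when $y=\sqrt L$. For each $y$ and each of the two parts $\Delta^+,\Delta^-$ of $\Delta$, define a 0–1 probe $\Gamma$. It computes $\Delta$ and returns 1 with probability $(\Delta^\pm\wedge y-\Delta^\pm\wedge\underline y)/y$. Then
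$$\mu(L,g)=\langle T_{y_*}(\Delta)\rangle_g+\sum_{\text{layers}}\pm\langle y\Gamma\rangle_g.\tag{3.3}$$
The first term is estimated directly with $\tau=L$. Stages 2 and 3 treat each layer separately.

*Stage 2: screening.* Put $\beta=1\wedge(K_1L/y^2)$ and $M=\lceil u/\beta\rceil$, with the constant $K_1$ of (A.5) below. Let $\chi(x)$ be the indicator that an average of $M$ calls of $\Gamma^\uparrow(x)$ exceeds $4\beta$. Let $\bar\Gamma(x)$ be another such average. Define, with independent factors,
$$U(x)=y\,\Gamma^\uparrow(x)\chi(x),\qquad H_0(x)=y\,(\bar\Gamma(x)\wedge16\beta)(1-\chi(x)).$$
In $U$, the test $\chi$ is run only when $\Gamma^\uparrow$ has returned 1.

*Stage 3: averaging and clipping.* Put $B_j=16\beta y\,u^{1-j}$ and $\tau_j=u^{2j}ML$. Let $J$ be the least $j\ge0$ with $\tau_j\ge t$. For $j=0,\dots,J-1$, compute once an average $b_j$ of $u^7$ calls of $H_j^\uparrow(x_0)$. Then define
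$$A_j(x)=\big(\text{average of $u^2$ calls of }H_j^\uparrow(x)\big)-b_j,$$
$$U_j=T_{B_{j+1}}(A_j),\qquad H_{j+1}=A_j-T_{B_{j+1}}(A_j).$$
We estimate $\langle y\Gamma\rangle_g$ by the direct estimate of $\langle U\rangle_{g-n}$ with $\tau=L$, plus the direct estimates of $\langle U_j\rangle_{g-(j+2)n}$ with $\tau=\tau_j$, for $j<J$. The last probe $H_J$ is discarded.

Finally, we substitute these estimates in (2.1) and project each coordinate on an interval $[-K,K]$ known to contain the true value. The result is $\psi(\theta,t)$. For $t$ below a fixed constant we take $\psi=0$.

THEOREM 3.1. *Under* (A1)–(A3), *for all $\theta\in G$ and $t\ge2$, the expected budget of $\psi(\theta,t)$ is at most $K(\ln t)^Kt$, and*
$$E\|\psi(\theta,t)-w_\theta(\theta)\|^2\le K(\ln t)^K\,t^{-\eta_B}.$$

REMARK 3.1. Averaging alone leaves the product of variance and work unchanged. The gain comes from the clipping. From most states, the conditional mean of $A_j$ is far below its noise level, so $U_j$ is usually zero. The remainder $H_{j+1}$ is smaller than $H_j$ by a factor $u$ and costs $u^2$ times as much. The operation can therefore be repeated, with no accumulating loss, until the remainder is negligible.

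The estimator reads scores and costs but not states. The scores can be dispensed with under one more assumption.

**(A5)** For every $j\ge3$, the partial derivatives of order $j$ of $\log f_\theta(\xi\mid x)$ in $\theta$ exist and are bounded uniformly in $(\theta,x,\xi)$.

THEOREM 3.2. *Assume* (A1)–(A3) *and* (A5), *and let $\epsilon>0$. There is a branching estimator of $w_\theta(\theta)$ that reads only costs and does not know $f_\theta$, with expected budget at most $K(\ln t)^Kt$ and MSE at most $Kt^{\epsilon-\eta_B}$. Here $K$ also depends on $\epsilon$ and on the bounds in* (A5).

Combining these theorems with Proposition 2.2 gives the rates for optimization.

COROLLARY 3.3. *Under* (A1)–(A4), *SA with the estimator of Theorem* 3.1 *and expected total budget $C\ge2$ returns $\hat\theta$ with*
$$E\|\hat\theta-\theta^*\|^2\le K(\ln C)^K\,C^{-\eta_B}.$$
*If* (A5) *also holds, the MSE $O(C^{\epsilon-\eta_B})$ is attainable from cost readings alone, for each $\epsilon>0$.*

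## 4. Optimality of the Exponents.

In this section $G$ is the unit ball, $c(\theta)=\|\theta\|^2/2$, and $K_0$ exceeds a constant that depends only on $a$. Let $\mathcal M$ be the class of models satisfying (A1)–(A4). Define
$$R_B(C)=\inf\ \sup_{\mathcal M}E\|\hat\theta-\theta^*\|^2,$$
where the infimum is over branching algorithms whose expected budget is at most $C$ on every model of $\mathcal M$. Define $R_S(C)$ in the same way for sequential algorithms. Here the algorithms may know $f_\theta$ and may observe all states, inputs, and costs. The lower bounds use Gaussian inputs, so they remain valid under (A5).

### 4.1. Case 1: branching algorithms.

THEOREM 4.1. *For all large $C$,*
$$K^{-1}C^{-\eta_B}\le R_B(C)\le K(\ln C)^KC^{-\eta_B}.$$
*In particular, the canonical exponent is attainable on $\mathcal M$ if and only if $a\ge2+2\kappa$.*

### 4.2. Case 2: sequential algorithms.

THEOREM 4.2. *For all large $C$,*
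$$K^{-1}C^{-\eta_S}\le R_S(C)\le KC^{-\eta_S}.$$

The upper bound comes from thresholding block sums of costs along one run. By Theorems 4.1 and 4.2, branching improves the rate by a power of $C$ exactly when $\zeta>2a/(2a+1)$. For bounded costs this means $a>(1+\sqrt3)/2$.

### 4.3. Case 3: linear gradient estimators.

Call an estimator *linear* if it makes $C$ steps and returns $W_0+\sum_{k=1}^CW_kZ_k$, where the weights, the parameters, and the branching pattern depend only on the scores and on independent randomization. With independent random numbers, this class contains finite differences of every order. It also contains the truncated, discounted, and centered LR estimators with a constant or sample-mean baseline.

PROPOSITION 4.3. *The minimax MSE over $\mathcal M$ of linear estimators of $w_\theta(0)$ is of exact order $C^{-\eta_{\rm lin}}$, whether or not branching is allowed.*

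## 5. Specific Setups and Examples.

Table 5.1 lists some values of (1.2).

TABLE 5.1. *Optimal worst-case exponents*

| model class | linear | sequential | branching |
|---|---|---|---|
| bounded costs, $a=3/2$ | $2/3$ | $3/4$ | $4/5$ |
| bounded costs, $a=2$ | $3/4$ | $4/5$ | $1$ |
| bounded costs, $a=3$ | $5/6$ | $6/7$ | $1$ |
| $a=m=4$ | $5/6$ | $8/9$ | $1$ |

EXAMPLE 5.1. In Example 1.1, let $Z_k=X_k$ be the waiting time of customer $k$ in a $GI/GI/1$ queue started empty. The service times are $e^{\varsigma\theta}V_k$, where $\varsigma>0$ and $V_k$ has density proportional to $(1+v)^{-\nu_0-1}$ on $(0,\infty)$. Suppose that the queue is stable on the closure of $D$. For every $\nu\in(4,\nu_0)$, conditions (A1)–(A3) and (A5) hold with $a=m=\nu-1$. If $\nu_0>5$ and (A4) holds, Corollary 3.3 gives every exponent below 1 from cost readings alone, with independent random numbers. □

EXAMPLE 5.2. We now make Example 1.2 precise. Fix an integer $L\ge1$ and a sign $v$, and put $p=L^{-a-1}/8$. The inputs are $N(\theta,I_r)$. The state contains a phase in $\{0,\dots,2L\}$, initially 0. From the *idle* phase 0, the chain moves to phase 1 with probability $p$ and otherwise stays idle. From phase 1 it runs through phases $2,\dots,2L$ and returns to 0.

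In phases $1,\dots,L$, the state accumulates the first coordinates of the inputs. Let $\sigma$ be the sign of their sum. In phases $L+1,\dots,2L$, the cost has conditional mean $vh\sigma$. All other costs are fair random signs. There are two versions:

- In the *loud* model, $h=L^\kappa$ and these costs equal $vh\sigma$.
- In the *quiet* model, $h=L^{-1/2}$ and these costs take the values $\pm1$.

The state can be disguised. Take a Borel injection $\iota$ of the states into $[0,1)$ and fix keys $k_1,\dots,k_N\in[0,1)$. In the *relabeled* model, each newly generated state $x$ is represented by $(i,\ \iota(x)+k_i\bmod1)$, with a fresh uniform index $i$. The kernel decodes this pair before the next step. The initial state, and any pair that encodes no state, count as idle. The relabeled model is again a Markov chain.

We show in Appendix 2 that all these models belong to $\mathcal M$. Moreover, with $e_1$ the first unit vector,
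$$\theta^*=-v\delta e_1,\qquad\delta\ge K^{-1}hL^{1/2-a},\tag{5.1}$$
and $|e_1'w_\theta(0)|\ge K^{-1}hL^{1/2-a}$. The number $\delta$ depends neither on $v$ nor on the keys. □

## 6. Further Remarks and Conclusion.

### 6.1. Scope.

The lower bounds concern the worst case over $\mathcal M$. They do not apply to methods that know $Q$, use common random numbers, or differentiate sample paths. The upper bounds require that $\theta$ act through the input densities and that valid constants $a,m,K_0$ be known. We have not determined the logarithmic factor in Theorem 4.1. The powers of $\ln t$ in Section 3 were chosen to keep the proof short, and the estimator would need much more careful tuning to be practical.

### 6.2. Conclusion.

Under (A1)–(A4), the best budget-dependent exponent of steady-state optimization is $\eta_B$. When $a\ge2+2\kappa$, the ability to save and restore states is enough to obtain the canonical exponent, with no regeneration structure. No method confined to continuing or restarting runs can obtain it over the same class.

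## Appendix 1: Proofs of the Theorems.

In the upper bounds we fix a coordinate vector $e$ and write $s_k$ for the score in that direction. The following two lemmas hold for $\operatorname{dist}(\theta,G)<1$, for a chain run at $\theta$ from $x_0$ or from $\pi=\pi_\theta$. Note that (A2) and (A3) extend to schedules started from $\pi$. To see this, precede the schedule by a long run at $\theta$ and pass to the limit, using $d(x_0,n)\to0$.

LEMMA A.1. *Scores have conditional mean zero. If $|I|=L$, $k>\max I$, and $0\le q<\infty$, then, with $K$ depending also on $q$,*
$$E\big[|S_I|^q\mid\text{history before }I\big]\le KL^{q/2},\qquad E\big[|S_I|^qd(X_k,n)\big]\le KL^{q/2}n^{-a}.$$

*Proof.* Let $\Lambda_z=\prod_{i\in I}f_{\theta+ze}(\xi_i\mid X_i)/f_\theta(\xi_i\mid X_i)$. By (A1),
$$e^{zS_I}\le e^{K_0Lz^2/2}\Lambda_z\qquad(|z|\le1).$$
The conditional mean of $\Lambda_z$ is 1. Jensen's inequality, with $z\to0$ from both sides, gives the first claim. Taking $z=L^{-1/2}$ gives
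$$|S_I|^q\le KL^{q/2}(\Lambda_z+\Lambda_{-z}),$$
and the moment bound follows. Finally, $E[\Lambda_{\pm z}d(X_k,n)]$ is the mean of $d(X_k,n)$ under the schedule that uses $\theta\pm ze$ on $I$ and $\theta$ elsewhere. Now apply (A2). □

We shall use the following coupling. Given the history up to $X_k$, couple $X_{k+n}$ maximally with a variable $X^*_{k+n}$ of law $\pi$. Then $X^*_{k+n}$ is independent of that history, and the event $F=\{X_{k+n}\ne X^*_{k+n}\}$ has conditional probability $d(X_k,n)$. Continue both chains at $\theta$, identically outside $F$. Suppose that $V$ is computed from the path starting at $X_{k+n}$ and from independent auxiliary randomness. Its copy $V^*$, computed from the second chain, equals $V$ outside $F$.

LEMMA A.2. *Let $|I|=L$ and $q\in\{m,\infty\}$. Suppose $\|V\|_q\le B$, both for the given initial law and in steady state.*

(a) *If $V$ is computed from the path that starts $n\ge1$ steps after $I$ is completed, then*
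$$|E[S_IV]|\le KB\sqrt L\,n^{-a(1-1/q)},\tag{A.1}$$
$$E[S_I^2V^2]\le KL\big(E_\pi V^2+B^2n^{-a(1-2/q)}\big).\tag{A.2}$$

(b) *Let the chain be stationary, and let $V$ be computed from the $4L$ steps that begin with $I$. The average of $N$ shifts of $S_IV$ by distinct multiples of $L$, with independent auxiliary randomness, has variance at most*
$$KN^{-1}\big(E[S_I^2V^2]+B^2L^{1-a(1-2/q)}\big).\tag{A.3}$$

*Proof.* (a) Use the coupling with $k=\max I+1$. Lemma A.1 gives $E[|S_I|^j1_F]\le KL^{j/2}n^{-a}$ for each fixed $j\ge0$. Since $V^*$ is independent of $S_I$,
$$E[S_IV]=E[S_I(V-V^*)1_F],\qquad E[S_I^2V^2]\le E[S_I^2]\,E_\pi V^2+E[S_I^2V^21_F].$$
Hölder's inequality gives both bounds.

(b) Consider two terms $SV$ and $\tilde S\tilde V$ whose shifts differ by $jL$. For $j<8$, bound their covariance by $E[S^2V^2]$. For $j\ge8$, couple across the gap of $n=(j-4)L$ steps between their windows. The covariance equals
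$$E\big[SV(\tilde S\tilde V-\tilde S^*\tilde V^*)1_F\big].$$
Let $1/q'=1-2/q$. The event $F$ is determined before the later scores are drawn. Hence the two bounds of Lemma A.1 give $E[|S\tilde S|^{q'}1_F]\le KL^{q'}n^{-a}$, and the same holds with $\tilde S^*$. By Hölder's inequality, the covariance is at most $KB^2L(jL)^{-a(1-2/q)}$ in absolute value. This is summable in $j$, because $a(1-2/q)\ge a-2\kappa>1$. □

**Proof of Proposition 2.1.** Let $w_n(\theta)=EZ_n$ for a run at $\theta$ from $x_0$. By (A2) and (A3), $w_n\to w$. Assumption (A1) and the exponential moments of the scores justify differentiation of the likelihood ratio under the expectation, so
$$\partial_ew_n=\sum_{j=0}^nE[s_{n-j}Z_n].$$
By (A.1), and by Hölder's inequality when $j\le1$, the $j$th term is bounded by $K(1+j)^{\kappa-a}$. These bounds are summable. For fixed $j$, the term tends to $\gamma_j$ uniformly in $\theta$, since $d(x_0,n-j)\le K_0(n-j)^{-a}$ and $s_{n-j}Z_n$ is bounded in $L^2$. The gradients of $w_n$ thus converge uniformly on $\{\operatorname{dist}(\theta,G)<1\}$. Hence $w$ is differentiable there, and $\partial_ew=\sum_j\gamma_j$ is bounded.

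Counting the pairs of steps at lag $j$ gives
$$\mu(L,g)=\sum_j\gamma_j\,\big(1-|j-L-g|/L\big)^+.$$
Put $\omega_L(j)=1\wedge(2-j/L)^+$. Then
$$\mu(L,L)+\tfrac12\mu(L,2L)=\sum_j\gamma_j\,[\omega_{2L}(j)-\omega_L(j)].$$
Since $\sum_j\gamma_j\omega_1(j)=\gamma_0+\gamma_1$, telescoping gives (2.1). The bound on $\mu$ is (A.1) with $q=m$ and $B=K_0L$. Finally, the coupling and Hölder's inequality give $|\operatorname{Cov}_\pi(Z_0,Z_j)|\le K(1+j)^{2\kappa-a}$, which is summable. □

**Proof of Proposition 2.2.** By (A4),
$$\|\theta-K_0^{-3}\alpha_\theta(\theta)-\theta^*\|\le\rho\|\theta-\theta^*\|.$$
The projection does not increase the distance to $\theta^*$. The root MSE $e_n$ of $\theta_n$ therefore satisfies
$$e_{n+1}\le\rho e_n+O(n^{k/2}\rho^{n\eta/2}).$$
Since $\rho<\rho^{\eta/2}$, we get $e_{n+1}^2=O(n^k\rho^{n\eta})$. The expected budget of $n$ iterations is $O(n^k\rho^{-n})$. Stop at the last $n$ for which this bound is at most $C$. □

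**Proof of Theorem 3.1.** Write $x\lesssim y$ for $x\le K(\ln t)^Ky$, and let $t$ be large. After the warm-up, the main run can be coupled with a stationary run except with probability $K_0t^{-a}$. Because of the final projection, this changes the MSE by at most $K/t$. In the error bounds we may therefore assume stationarity.

The omitted terms of (2.1) contribute a squared error at most $KL_1^{1+2\kappa-2a}=Kt^{-\zeta}$. The number of remaining pieces is $\lesssim1$. It suffices to show that each has MSE $\lesssim t^{-\eta_B}$ and expected budget $\lesssim t$. We use repeatedly that
$$L^{2+2\kappa-a}/t\le t^{-\eta_B}\qquad(1\le L\le L_1),$$
which follows by checking the two endpoints.

By (A.3), the estimates of $\gamma_0+\gamma_1$ and of the terms with $L<u^7$ are unbiased with variance $\lesssim1/t$. From now on $L\ge u^7$. Then $n\ge u^6$ and $n^{-a}\lesssim L^{-a}$. Also $J\le\sqrt u$, so all the gaps that occur are at least $L/2$.

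*Step 1: probes that are rarely nonzero.* Call $H$ *sparse with height $B$* if $|H|\le B$ and, for every $x$,
$$P[H(x)\ne0]\le u^2d(x,n)+2e^{-u/4}.$$
For such a probe, Lemma A.1 gives $E[S_I^2H(X_k)^2]\lesssim B^2L^{1-a}$ for all $k\ge L$. By (A.3) with $q=\infty$, its direct estimate is unbiased with variance
$$\lesssim\ B^2\tau L^{-1-a}/t.\tag{A.4}$$

*Step 2: the layers.* We have $\|\Delta\|_m\le2K_0L$. If $m=\infty$, then $T_{y_*}(\Delta)=0$. Otherwise,
$$E_\pi T_{y_*}(\Delta)^2\le y_*^{2-m}E_\pi|\Delta|^m\le KL^{2+2\kappa-a}.$$
By (A.2) and (A.3), the estimate of the first term of (3.3) has variance at most $KL^{2+2\kappa-a}/t$.

The law of $Y'$ is within $K_0L^{-a}$, in total variation, of the stationary law of a block sum. Chebyshev's inequality gives
$$P_\pi[|\Delta|>y/2]\le KL/y^2+K_0L^{-a}.$$
For $y\le y_*$, we have $L^{-a}\le L^{-1-2\kappa}\le KL/y^2$. We can thus choose $K_1\ge1$ so that, for every layer,
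$$E_\pi\Gamma\le\beta=1\wedge(K_1L/y^2),\qquad L^{-a}\le K\beta.\tag{A.5}$$

*Step 3: screening.* Put $q(x)=E\Gamma^\uparrow(x)$. By (A.5), $q(x)\le\beta+d(x,n)$. If $d(x,n)\ge\beta$, then $P[U(x)\ne0]\le2d(x,n)$. Otherwise $q(x)\le2\beta$, and Chernoff's bound gives $P[\chi(x)=1]\le e^{-2u/3}$. So $U$ is sparse with height $y$. By (A.4), its direct estimate has variance
$$\lesssim y^2L^{-a}/t\le KL^{2+2\kappa-a}/t.$$

Next,
$$yq(x)-EU(x)-EH_0(x)=y\,E(\bar\Gamma(x)-16\beta)^+\,P[\chi(x)=0].$$
If $q(x)\le8\beta$, then $P[\bar\Gamma(x)>16\beta]\le e^{-u}$. If $q(x)>8\beta$, then $P[\chi(x)=0]\le e^{-u}$. Together with (3.2), this yields
$$\big|\langle y\Gamma\rangle_g-\langle U\rangle_{g-n}-\langle H_0\rangle_{g-n}\big|\le Kye^{-u},\tag{A.6}$$
which is negligible.

*Step 4: the recursion.* By construction, $|H_j|\le B_j$ and $|A_j|\le2B_j$. Given $b_0,\dots,b_{j-1}$, Hoeffding's inequality shows that $b_j$ is within $B_ju^{-3}$ of its mean except with probability $2e^{-u/2}$. That mean is within $2B_jK_0n^{-a}\le B_ju^{-3}$ of $E_\pi H_j$.

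We may ignore the event that one of these bounds fails. Indeed, it is independent of the main run, its probability decays faster than every power of $t$, and the probes concerned are bounded by a power of $t$. Condition on values $b_j$ for which the bounds hold. Then
$$|EA_j(x)|\le2B_j\big(d(x,n)+u^{-3}\big).\tag{A.7}$$

We claim that
$$E_\pi H_j^2\le(1+j/u)B_j^2/u^2\qquad(0\le j\le J).\tag{A.8}$$
For $j=0$ this holds because $|H_0|\le B_0/u$. For the induction step, note that $|H_{j+1}|\le|A_j|$, and split the second moment of $A_j(x)$ into its variance and squared mean. Stationarity and (A.7) give
$$E_\pi H_{j+1}^2\le u^{-2}E_\pi H_j^2+8B_j^2(K_0n^{-a}+u^{-6})\le(1+j/u)B_j^2u^{-4}+B_j^2u^{-5}.$$
Since $B_{j+1}=B_j/u$, this proves (A.8).

Now let $x$ satisfy $d(x,n)\le u^{-2}$. By (A.7), $|EA_j(x)|\le B_{j+1}/2$. By (A.8),
$$E\,H_j^\uparrow(x)^2\le E_\pi H_j^2+B_j^2d(x,n)\le3B_j^2/u^2.$$
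Bernstein's inequality for the $u^2$ independent calls gives
$$P\big[|A_j(x)|>B_{j+1}\big]\le2\exp\Big(-\frac{1/4}{6/u^2+2/(3u)}\Big)\le2e^{-u/4}.$$
For all other $x$, we have $u^2d(x,n)>1$. Hence $U_j$ is sparse with height $2B_j$.

The product $B_j^2\tau_j$ does not depend on $j$:
$$B_j^2\tau_j=256u^2\beta^2y^2ML\lesssim\beta y^2L\le K_1L^2.\tag{A.9}$$
By (A.4), the direct estimate for $U_j$ therefore has variance $\lesssim L^{1-a}/t\le1/t$. Repeated use of (3.2) gives the exact identity
$$\langle H_0\rangle_{g-n}=\sum_{j<J}\langle U_j\rangle_{g-(j+2)n}+\langle H_J\rangle_{g-(J+1)n}.$$
Since $\tau_J\ge t$, (A.9) gives $B_J^2\lesssim L^2/t$. By (A.1), the square of the discarded term is at most
$$KB_J^2L^{-1-2a}\lesssim1/t.$$
With (3.3) and (A.6), this proves the bound on the MSE.

*Step 5: the budget.* Only $U$ has a random cost. Along the actual main run, (A2) bounds its expected cost per call by
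$$KL\big(1+M(\beta+K_0n^{-a})\big)\lesssim L,$$
where we used (A.5). The cost $c_j$ of $H_j$ satisfies $c_0\le KML$ and $c_{j+1}=u^2(c_j+n)$. Summing the geometric series gives $c_j\le u^{2j}(c_0+2n)\le K\tau_j$. For $j<J$, both a call of $U_j$ and the computation of $b_j$ thus cost $\lesssim\tau_j<t$. Every direct estimate has expected budget $\lesssim t$, and the main run has length $O(t)$. □

**Proof of Theorem 3.2.** We replace the block scores by differences of high order, in the manner of Fabian [6], but we perturb the parameter on one block only. Fix $\epsilon'=\epsilon/3$ and an integer $k$. Choose nodes $z_1,\dots,z_k\in[-1,1]$ and weights $\omega_i$ such that $\sum_i\omega_i\phi(z_i)=\phi'(0)$ for all polynomials $\phi$ of degree below $k$. Put $h=t^{-\epsilon'}L^{-1/2}$.

From the first state of a block $I$, run a side branch for $L$ steps at $\theta+ze$ and then for $g$ steps at $\theta$. Call its endpoint $X^z$. In every direct estimate, replace $S_IH(X_{L+g})$ by
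$$h^{-1}\sum_i\omega_iH(X^{hz_i}).\tag{A.10}$$

To bound the bias, put $\phi(z)=EH(X^z)=E_\pi[\Lambda_zH(X_{L+g})]$. Then $\phi'(0)=E_\pi[S_IH(X_{L+g})]$. The $k$th derivative of $\Lambda_z$ is $\Lambda_z$ times a sum of products of derivatives of $\log\Lambda_z$ whose orders add up to $k$. Under the perturbed law, each fixed moment norm of the first derivative is $O(\sqrt L)$, by Lemma A.1. A derivative of order $j\ge2$ is bounded by $KL\le KL^{j/2}$. All our probes satisfy $\|H(X^z)\|_2\le Kt^2$, by boundedness or by (A3). Hence
$$|\phi^{(k)}(z)|\le KL^{k/2}t^2\qquad(|z|\le h).$$
By Taylor's formula, the bias of (A.10) is at most $K\sqrt L\,t^{2-\epsilon'(k-1)}$. For a large fixed $k$, this is at most $K/t$.

For the variance, note that the weights in (A.10) are constants of size at most $Kt^{\epsilon'}\sqrt L$. By (A2), $E\,d(X^z,n)\le K_0n^{-a}$, and the law of $X^z$ is within $KL^{-a}$ of $\pi$. By (A3), $\|\Delta(X^z)\|_m\le2K_0L$. The second-moment bounds used for Theorem 3.1 therefore hold with the extra factor $Kt^{2\epsilon'}$. So does the covariance bound of Lemma A.2(b), by the same proof with the scores replaced by these constants.

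The term $\gamma_0+\gamma_1$ is treated in the same way, by perturbing one step and reading $Z_0+Z_1$. The budget bounds use only (A2) and change by a constant factor. The MSE is thus $\lesssim t^{2\epsilon'-\eta_B}$, which is at most $Kt^{\epsilon-\eta_B}$. □

For the lower bounds we use a standard two-point reduction. Take two models, or two mixtures of models, with optimizers $\pm\delta e_1$. Stop the algorithm after $T=\lceil16C\rceil$ steps, adding dummy steps if it ends earlier. By Markov's inequality, this changes its output with probability at most $1/16$. Suppose that the two laws of the stopped experiment are within $1/2$ in total variation. Every test between them then has average error probability at least $1/4$. An estimate at distance less than $\delta$ from $\theta^*$ identifies the sign, so the worst-case MSE is at least $\delta^2/8$.

**Proof of Theorem 4.1.** The upper bound is Corollary 3.3.

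Take the loud models with $v=\pm1$ and $L=\lceil T^{1/(a+1)}\rceil$. The two experiments can be coupled to agree until some step leaves the idle phase. Whatever the branching pattern, this happens with probability at most $Tp\le1/8$. By (5.1),
$$R_B(C)\ge K^{-1}L^{1+2\kappa-2a}\ge K^{-1}C^{-\zeta}.$$

Next take a model with one state and $N(\theta,I_r)$ inputs. Let the cost be $\pm1$ with conditional mean $v\varepsilon\operatorname{sign}(e_1'\xi)$, where $\varepsilon=1/(4\sqrt T)$. Its steady-state cost is (A.13) with $L=1$. By Appendix 2, it belongs to $\mathcal M$ and $\delta\ge\varepsilon/2$. The Kullback–Leibler divergence between the two signs is at most $4\varepsilon^2$ per step, and so at most $1/4$ in total. Pinsker's inequality gives $R_B(C)\ge K^{-1}/C$. □

**Proof of Theorem 4.2.** *Step 1: lower bound.* Theorem 4.1 gives $R_S(C)\ge K^{-1}C^{-\zeta}$. For the other term, take the quiet models with $L=\lceil K_2C^{1/(2a+1)}\rceil$, where $K_2$ is a large constant. For large $C$ we have $L\le C$.

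First suppose that states are not observed. Let $P_0$ be the law of the experiment when all costs are fair signs. Attach independent Bernoulli($p$) marks to the $T$ steps, and let a step taken in the idle phase start an episode exactly when its mark is 1. Given the marks, the conditional mean $m_k$ of $Z_k$ is determined by the earlier inputs and restarts. The likelihood ratio of either quiet model with respect to $P_0$ is therefore
$$\Lambda=E_{\rm marks}\prod_{k\le T}(1+m_kZ_k).$$
Because the algorithm is sequential, $m_k\ne0$ is possible only if one of the preceding $2L$ steps has mark 1.

Take two independent sequences of marks, with conditional means $m_k$ and $m'_k$. Divide time into blocks of $2L$ steps. Call a block *bad* if each sequence has a mark 1 in that block or the preceding one. This has probability at most $(4pL)^2$. Under $P_0$, the conditional mean of $(1+m_kZ_k)(1+m_k'Z_k)$ is $1+m_km'_k$. It is at most $1+1/L$ in a bad block, and equals 1 elsewhere. Hence $E_0\Lambda^2\le Ee^{2N_b}$, where $N_b$ is the number of bad blocks.

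The indicators of the even blocks are independent, and so are those of the odd blocks. By the Cauchy–Schwarz inequality,
$$E_0\Lambda^2\le\exp\big(e^4(4pL)^2\lceil T/(2L)\rceil\big)\le\exp(KCL^{-2a-1}).$$
For large $K_2$, each of the two laws is within $\frac12(E_0\Lambda^2-1)^{1/2}\le1/8$ of $P_0$.

Now let states be observed, and use the relabeled models with independent uniform keys. As long as no index is repeated, each observed state is a fresh uniform pair, independent of everything else. The algorithm could have generated such pairs itself. A repetition has probability at most $T^2/N$. For $N\ge8T^2$, the two mixtures over the keys are thus within $1/2$ of each other. By (5.1) with $h=L^{-1/2}$,
$$R_S(C)\ge K^{-1}L^{-2a}\ge K^{-1}C^{-2a/(2a+1)}.$$

*Step 2: upper bound.* By Proposition 2.2, it suffices to estimate the gradient with $O(t)$ steps and MSE $O(t^{-\eta_S})$. Let $b$ be the mean of $t$ costs from a pilot run. Then restart and make the main run. With a warm-up of $t$ steps for each run and a final projection, we may again treat both runs as stationary. In particular $E(b-w)^2\le K/t$.

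Put $L_0=t^{1/(2a+1)}$. Let $\ell=0$ for $L\le L_0$, and
$$\ell=L/\sqrt{L_0}+(L^2/L_1)^{1+\kappa}\qquad(L_0<L\le L_1).$$
Estimate $\mu(L,g)$ by (3.1) with $\tau=L$, replacing the probe by $V=T_\ell(Y-Lb)$. Here $Y$ is the total cost of the next $L$ steps of the main run itself. Treat $\gamma_0+\gamma_1$ and the terms with $L>L_1$ as before. Since $|z-T_\ell(z)|\le\ell$, Lemma A.2, applied given $b$, bounds the root MSE for $\mu(L,g)$ by
$$K\Big(\ell L^{-a-1/2}+t^{-1/2}\|T_\ell(Y-Lw)\|_2+t^{-1/2}L^{1+\kappa-a/2}+L/t\Big).\tag{A.11}$$

We sum (A.11) over dyadic $L\le L_1$. The last two terms contribute at most $K(t^{-\zeta/2}+t^{-1/2}\ln t)$. For $L\le L_0$, the first two contribute at most $K\sqrt{L_0/t}=KL_0^{-a}$.

For $L>L_0$ we use the Fuk–Nagaev inequality of Rio [18, Theorem 6.2], in its form for polynomial mixing. Consider a centered stationary sequence with bounded $L^m$ norm, summable covariances, and strong mixing coefficients $O(n^{-a})$. The sum of $L$ consecutive terms exceeds $y$ in absolute value with probability at most
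$$K(L/y^2)^3+KLy^{-\bar q},\qquad\bar q=(a+1)/(1+\kappa).$$
These hypotheses hold for $Z_k-w$ by (A2), (A3), and the proof of Proposition 2.1. Also $\bar q>2$. Integration gives
$$E\,T_\ell(Y-Lw)^2\le KL^3\ell^{-4}+KL\ell^{2-\bar q}.\tag{A.12}$$
Since $\ell\ge L/\sqrt{L_0}$, the first term of (A.12) contributes at most $KL_0/\sqrt{tL}$ to (A.11). Its sum is at most $KL_0^{-a}$. Since $\ell^{\bar q}\ge L^{2a+2}/t$, the second term contributes at most $K\ell L^{-a-1/2}$.

It remains to sum $\ell L^{-a-1/2}$ over $L_0<L\le L_1$. The first part of $\ell$ gives at most $KL_0^{-a}$. The second part gives a geometric progression, whose general term equals $L_0^{-a}L_0^{1/\bar q-1/2}$ at $L_0$ and $t^{-\zeta/2}$ at $L_1$. If its ratio differs from 1, its sum is at most $K$ times the larger of these two values. If the ratio is 1, the sum is at most $KL_0^{-a}$, because $1/\bar q<1/2$. The total root MSE is thus at most $K(L_0^{-a}+t^{-\zeta/2})\le Kt^{-\eta_S/2}$. □

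**Proof of Proposition 4.3.** Let $R$ be the worst-case MSE of a linear estimator, and let $\psi$ be its first coordinate. In the model with one state and fair signs as costs, the gradient is zero. Hence $EW_0^2+E\sum_kW_k^2\le R$.

Take the loud model with $L=\lceil C^{1/(2a-2\kappa)}\rceil$. The inputs, the branching pattern, and the weights have the same joint law in both models. Given all of them, each step has phase above $L$ with probability at most $pL$. Its cost therefore has conditional mean at most $pL^{1+\kappa}\le C^{-1/2}$ in absolute value. By the Cauchy–Schwarz inequality, $|E\psi|\le2\sqrt R$. The bias is at most $\sqrt R$, so
$$3\sqrt R\ge|e_1'w_\theta(0)|\ge K^{-1}L^{1/2+\kappa-a}.$$
This is the lower bound.

For the upper bound, use the estimator of the preceding proof with $\ell=0$, for $L\le L_*=t^{1/(2a-2\kappa)}$. In steady state, (A.11) and Proposition 2.1 bound its MSE by
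$$K\big(L_*/t+L_*^{1+2\kappa-2a}\big)\le Kt^{-\eta_{\rm lin}}.$$
To keep it linear, we omit the projection and bound the effect of the warm-up directly. Let $F$ be the event that one of the two warm-up couplings fails, so that $P[F]\le Kt^{-a}$. By Hölder's inequality and the conditional moment bound of Lemma A.1, each summand $L^{-1}S_I(Y-Lb)1_F$ has $L^2$ norm at most $K\sqrt L\,t^{-(a-2\kappa)/2}$. So $F$ adds at most $KL_*t^{2\kappa-a}\le KL_*/t$ to the MSE. □

## Appendix 2: Details for the Examples.

**The queue (Example 5.1).** As a function of $\theta$, the log-density of a service time $\xi$ is
$$\text{const}-\varsigma\theta-(\nu_0+1)\ln(1+\xi e^{-\varsigma\theta}).$$
All its derivatives are bounded, which gives (A1) and (A5).

Under any schedule, the waiting times are dominated by those of the stationary queue at the largest parameter $\bar\theta$ in the closure of $D$. The increments of that queue have a positive part with $\nu$ moments. Its stationary waiting time therefore has $\nu-1$ moments [1, Theorem X.2.1], and the number of customers in a busy cycle has $\nu$ moments [11, Theorem 3.3.1]. The first fact gives the moment bound in (A3). Also $a=\nu-1>3=1+2\kappa$.

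By the second fact, the stationary $\bar\theta$-queue avoids zero for $n$ steps with probability $\epsilon_n=O(n^{1-\nu})$. Two $\theta$-queues driven by the same inputs coincide once the larger has reached zero. Both $X_k$ and $\pi_\theta$ are stochastically dominated by $\pi_{\bar\theta}$. Hence $E\,d_\theta(X_k,n)\le2\epsilon_n$, which is (A2).

**The episode models (Example 5.2).** Conditions (A1) and (A5) hold for Gaussian inputs. The phase process does not depend on the parameters.

The chain is outside the idle phase only if an episode began during the preceding $2L$ steps. This has probability at most $2pL=L^{-a}/4$. The bound holds at all times from $x_0$, in steady state, and at times $n\ge3L$ from any state. Given that the chain is idle at a positive time, its state always has the same law, also after relabeling. Consequently, for all $n\ge1$,
$$E\,d_\theta(X_k,n)\le4pL,\qquad d_\theta(x,n+3L)\le2pL\,d_\theta(x,n).$$
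It follows that
$$E\,d_\theta(X_k,n)\le2L^{-a}4^{-\lceil n/(3L)\rceil}\le K_an^{-a},$$
where $K_a$ depends only on $a$. This is (A2).

The costs are bounded by 1, except in the loud model with $m<\infty$. There, $E|Z_k|^m\le1+pL\cdot L^{\kappa m}\le2$. This gives (A3).

Let $\Phi$ be the standard normal distribution function. The renewal reward theorem gives
$$w(\theta)=v\varepsilon\big(2\Phi(\sqrt L\,e_1'\theta)-1\big),\tag{A.13}$$
where $\varepsilon=pLh/(1+2pL)$. Here $\varepsilon L\le1$, and the rest of the argument uses only this inequality and (A.13).

Since $|\Phi''|\le1/4$, the eigenvalues of the Hessian of $\alpha=w+\|\theta\|^2/2$ lie in $[1/2,3/2]$. The minimizer of $\alpha$ is $-v\delta e_1$, where
$$\delta=2\varepsilon\sqrt L\,\Phi'(\sqrt L\,\delta)<1.$$
It lies in $G$, so (A4) holds. Finally, $|e_1'w_\theta(0)|=\varepsilon\sqrt{2L/\pi}$, and the bound on the Hessian gives $\frac32\delta\ge\varepsilon\sqrt{2L/\pi}$. Hence $\delta\ge\varepsilon\sqrt L/2$, which proves (5.1).
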